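# On the Sample Complexity of Unrestricted MDL Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Yakhini bounded the number of samples that the *minimum description length* (MDL) procedure needs to learn a Bayesian network in entropy distance. Their bound is exponential in the number of variables, and they suggested that the structure of the target might be used to improve it.

We determine how far such an improvement can go. Consider targets with $n$ binary variables, at most two parents per variable, and all table entries in $[\gamma,1-\gamma]$. Let $L=\ln\frac1\delta$, where $\delta$ is the permitted failure probability. For a fixed error threshold, a fixed small $\gamma$, and $L\ge\ln^2 n$, the sample complexity of the procedure is

$$\Theta\left(L\cdot\min\left\{n+\frac{L}{\ln L},\ 2^n\right\}^{\log_2(1/\gamma)}\right).$$

For $\gamma=1/n$, the procedure needs $n^{\log_2 n-O(1)}$ samples even at constant confidence. For independent fair coins, it needs $\Theta(L^2/\ln L)$ samples over an exponentially wide range of $L$. The main construction is a distribution that has a network of in-degree two, although each of its networks with the fewest parameters has in-degree $\log_2 n-O(1)$.

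## 1 Introduction

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table per variable. The MDL procedure learns such a network by maximizing the log-likelihood minus a penalty for each parameter. It then fills the tables with the observed frequencies. The procedure needs no bound on the number of parents, because the penalty is meant to keep the network small.

Friedman and Yakhini [1996] studied the *sample complexity* of this procedure: the sample size beyond which its output is within entropy distance $\epsilon$ of the target, except with probability $\delta$. Write $L=\ln\frac1\delta$. For $n$ binary variables, their upper bound is

$$(2^n+L)\,\epsilon^{-4/3}\,m^{-2}$$

up to logarithmic factors, where $m\le 2^{-n}$ is the least probability of a full assignment. They observed that their argument makes little use of the target's structure, and proposed a finer analysis as future work.

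There is a natural guess at what such an analysis should give. Suppose that the target has in-degree two and that its table entries are at least $\gamma$. If the search is confined to graphs of in-degree two, then $\mathrm{poly}(n,1/\gamma,1/\epsilon)\cdot L$ samples suffice (see Section 4). One might expect the penalty to achieve the same without that restriction.

We show that this guess fails in two ways. Let $s=\log_2(1/\gamma)$.

The first failure is visible without sampling noise. The penalty limits the total number of parameters, and the cheapest description of a sparse distribution may put a constant fraction of them in one table. We construct a target for which this happens. The large table has rows of probability about $n^{-s}$, although the target's own network has no row that rare. The procedure consequently needs about $n^s$ samples.

The second failure is caused by noise. A sample may happen to miss one joint value of several independent variables. The procedure then mistakes this gap for a dependence and builds a table that records it. This makes the sample complexity grow like $L^{1+s}/\ln^s L$, until $L$ is exponential in $n$.

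We also prove an upper bound showing that these two effects account for the whole sample complexity. For fixed $\epsilon$, fixed small $\gamma$, and $L\ge\ln^2n$, our main result (Theorem 3.11) is

$$N(\epsilon,\delta)=\Theta\left(L\cdot\min\{n+L/\ln L,\ 2^n\}^{s}\right).$$

Section 2 defines the procedure. Section 3 proves the lower and upper bounds. Section 4 applies them to two modifications of the procedure, and Section 5 discusses earlier work and the scope of the results.

## 2 Learning Bayesian Networks with MDL

There are $n\ge2$ binary variables. The sample consists of $N$ independent records from a target $P$. For a directed acyclic graph $G$, let $\Pi_i$ be the parent set of the $i$th variable. A *row* of $G$ is a variable together with an assignment to its parents. Each row has one parameter, so the number of parameters is

$$|G|=\sum_i2^{|\Pi_i|},\qquad n\le|G|<2^n.$$

A network for $P$ is *minimal* if no network for $P$ has fewer parameters.

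Let $LL(Q)$ be the natural logarithm of the probability of the sample under $Q$. Let $LL(G)$ be its maximum over the distributions that factorize according to $G$. The procedure $Lrn_\psi$ chooses a structure $\hat G$ that maximizes the score

$$LL(G)-\psi\,|G|,$$

where $\psi=\psi(N)$ is the *penalty weight*. The *standard weight* is $\psi=\frac12\ln N$, which gives the BIC score. The output $\hat Q$ has structure $\hat G$ and the empirical conditional frequencies as parameters. Our results hold however ties are broken and however unobserved rows are filled.

Error is measured by the entropy distance $D(P\|Q)=\sum_xP(x)\ln\frac{P(x)}{Q(x)}$. The sample complexity for a class of targets is the least $N_0$ such that $\Pr(D(P\|\hat Q)>\epsilon)<\delta$ for all $N>N_0$ and all $P$ in the class.

Throughout, $0<\epsilon\le1$ and $0<\gamma\le\frac12$, so $s=\log_2(1/\gamma)\ge1$. We write $\mathcal B(n,\gamma)$ for the class of distributions that have a minimal network with in-degree at most two and all entries in $[\gamma,1-\gamma]$. The symbols $C_1,C_2,\dots$ denote absolute constants, and "large $n$" means that $n$ exceeds an absolute constant.

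Call a row *one-sided* if it occurs in the sample, but with only one value of its variable. If $P$ is strictly positive and $\hat G$ has a one-sided row, then $D(P\|\hat Q)=\infty$.

Both lower bounds produce such rows in the same way. Suppose that $R=(R_1,\dots,R_k)$ consists of $k\ge2$ of the variables, and that these are independent with $P(R_i=1)=\gamma$. Call a structure *saturated* if some $R_i$ has all the other $R_j$ among its parents. Let $\mathcal E$ be the event that every saturated structure has a one-sided row. Let $\mathcal A$ be the event that no record has $R=(1,\dots,1)$.

**Lemma 2.1:**

*(a)* $\Pr(\mathcal A)\ge e^{-2N\gamma^k}$ *and* $\Pr(\mathcal E\mid\mathcal A)\ge1-ke^{-N\gamma^k}$.

*(b) If $k\ge4$ and $N=\lceil\gamma^{3-k}(1-\gamma)^{-2}\rceil$, then $\Pr(\mathcal E)\ge1-O(1/k)$, uniformly in $\gamma$.*

**Proof:** (a) We have $\Pr(\mathcal A)=(1-\gamma^k)^N\ge e^{-2N\gamma^k}$. Given $\mathcal A$, the records remain independent, and each value of $R$ with exactly one zero has probability at least $\gamma^k$. All $k$ of these values therefore occur, except with probability at most $ke^{-N\gamma^k}$. If $R_i$ has the other $R_j$ as parents, a record whose only zero is $R_i$ gives a one-sided row.

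(b) Fix $i$. There are $J=\binom{k-1}2$ values of $(R_j)_{j\ne i}$ with exactly two zeros. Each has probability $p=\gamma^{k-3}(1-\gamma)^2\le2^{3-k}$. A given one occurs exactly once with probability $q=Np(1-p)^{N-1}\ge\frac14$. Two given ones both do so with probability

$$N(N-1)p^2(1-2p)^{N-2}\le q^2(1-p)^{-2}.$$

By Chebyshev's inequality, the probability that none occurs exactly once is at most $1/(Jq)+O(p)=O(k^{-2})$. A value that occurs exactly once gives a one-sided row for every parent set of $R_i$ that contains the other $R_j$. Sum over $i$. ∎

The difficulty is to make the procedure choose a saturated structure, given that the $R_i$ are independent.

## 3 Sample Complexity

We first construct a target whose cheap and accurate networks are all saturated. We then show that sampling noise does not change this conclusion. The same noise estimate yields the second lower bound and the upper bound.

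### 3.1 Distances

Let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Neither $h^2$ nor the $\mathcal L_1$ distance increases under marginalization. We use the standard inequalities

$$\tfrac14\|P-Q\|_1^2\le h^2(P,Q)\le D(P\|Q)\le\Big(2+\ln\max_x\frac{P(x)}{Q(x)}\Big)h^2(P,Q).\tag{1}$$

For the last one, see [Birgé and Massart 1998].

Missing edges can be detected in $2\times2$ tables. Let $Q$ factorize according to $G$, and fix a topological order of $G$. Suppose that $w$ precedes $u$ and is not a parent of $u$. For each assignment $c$ to the other predecessors of $u$, the table $Q(u,w,c)$ then has rank at most one.

If $p$ is a nonzero $2\times2$ table and $q$ has rank at most one, their entrywise norms satisfy

$$\|p-q\|_1\ge\frac{|\det p|}{\|p\|_1}.\tag{2}$$

Indeed, the entrywise norm dominates the operator norm, and the operator norm of $p-q$ is at least the smaller singular value of $p$.

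### 3.2 The Idealized Case

Let $n$ be large and $\gamma\le\frac14$. Let $k$ be the largest multiple of four with $2^k\le n/1000$. Then $k>\log_2n-14$.

Our target $P^\circ$ contains independent variables $R_1,\dots,R_k\in\{0,1\}$, each of mean $\gamma$. All other variables take the values $\pm1$. A *gate* with output $v$ and inputs $a,b$ is the table

$$P(v\mid a,b)=\tfrac12\Big(1+\frac{v(a+b)}4\Big).$$

Thus $\mathbb E[v\mid a,b]=(a+b)/4$. We join two complete binary trees of gates at a common root $T$.

**The small tree.** This tree has between $8k^2$ and $16k^2$ leaves. For each pair $i<j$, one leaf $Y_{ij}$ has parents $R_i,R_j$ and satisfies

$$\mathbb E[Y_{ij}\mid R]=(R_iR_j-\gamma^2)/2.$$

The remaining leaves are fair coins. Every leaf has mean zero, so $T$ is a fair coin.

To place the leaves, split $\{1,\dots,k\}$ into four equal blocks. Assign the six unions of two blocks to six of the eight subtrees rooted at depth three. Put $Y_{ij}$ in a subtree whose union contains $i$ and $j$. Each subtree then involves at most $k/2$ of the $R_i$. We call $R$ together with the small tree the *core*.

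**The large tree.** This tree has $B$ leaves, where $B$ is a power of two and $n/8<B\le n/4$. Let $\nu$ be its distribution when the leaves are independent fair coins. Under $P^\circ$, we first draw the core and then draw the rest of the large tree from $\nu(\cdot\mid T)$. The root is fair both in the core and under $\nu$, so the large tree has marginal distribution $\nu$. We count $T$ as a variable of the large tree.

The remaining $n'$ variables are independent fair coins.

The gates of both trees point toward $T$. A network for $P^\circ$ can keep this direction in either tree and reverse the other. Reversing the large tree keeps all tables small, but reversing the core costs fewer parameters.

**Lemma 3.1:** *The distribution $P^\circ$ has a network $G^\circ$ of in-degree two with entries in $[\gamma,1-\gamma]$. It also has a network $H$ with*

$$|H|\le5B-4+45\cdot2^k+n'\le3n.$$

**Proof:** For $G^\circ$, keep the core as described and generate the large tree from $T$ outward. At each gate,

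$$\nu(a,b\mid v)=\tfrac14\big(1+v(a+b)/4\big).$$

Give $a$ the parent $v$, and give $b$ the parents $v,a$. The entries are $\frac38,\frac25,\frac13$ and their complements. Thus all entries of $G^\circ$, apart from those of the $R_i$, lie in $[\frac14,\frac34]$.

For $H$, first generate the large tree from its leaves, using $B+4(B-1)$ parameters. It remains to generate the core given $T$. Give $R_i$ the parents $T,R_1,\dots,R_{i-1}$. This uses fewer than $2\cdot2^k$ parameters in all.

Now generate the small tree from its root outward. For a gate $(v;a,b)$, let $R(v)$ be the set of $R_i$ that feed the leaves under $v$. The variables strictly under $v$ are independent of all others given $v$ and $R(v)$. We may therefore give $a$ the parents $v,R(v)$ and give $b$ the parents $v,a,R(v)$, at a cost of $6\cdot2^{|R(v)|}$.

The seven gates of depth at most two cost at most $42\cdot2^k$. The others cost at most $96k^22^{k/2}$, which is below $2^k$ for large $n$. ∎

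Next we show that this saving requires a saturated structure, even if a small error is allowed.

**Proposition 3.2:** *Suppose that $Q$ factorizes according to $G$, that $\|P^\circ-Q\|_1<\gamma^2n^{-6}$, and that $|G|\le|H|+n/20$. Then $G$ is saturated.*

**Proof:** Write $P=P^\circ$. Let $\mathbf 1_{ij}$ be the value of $R$ with ones exactly at $i$ and $j$.

Let $w$ have depth $d$ in the large tree. Linearity of the gates gives $\mathbb E_\nu[T\mid w]=4^{-d}w$. Both variables are fair, so also $\mathbb E[w\mid T]=4^{-d}T$. Changing $R$ from $\mathbf 0$ to $\mathbf 1_{ij}$ raises the mean of $Y_{ij}$ by $\frac12$ and affects no other leaf of the small tree. Both trees have depth at most $\log_2n$. Hence

$$\mathbb E[w\mid R=\mathbf 1_{ij}]-\mathbb E[w\mid R=\mathbf 0]\ge\frac1{2n^4}.\tag{3}$$

We also note that $(1-\gamma)^k\ge1/n$.

Fix a topological order of $G$, and let $R_i$ be the last component of $R$ in this order.

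*Case 1: some variable $w$ of the large tree precedes $R_i$.* Suppose that some other $R_j$ is not a parent of $R_i$. Let $c$ range over the assignments to the predecessors of $R_i$ outside $R$, and put

$$\alpha_c=P(c\mid R=\mathbf 1_{ij}),\qquad\beta_c=P(c\mid R=\mathbf 0).$$

The variables outside $R$ depend on $R$ only through pairwise products. So, with the other components of $R$ set to zero, the joint probabilities of $(R_i,R_j,c)$ form the table

$$p_c=(1-\gamma)^{k-2}\begin{pmatrix}(1-\gamma)^2\beta_c&\gamma(1-\gamma)\beta_c\\ \gamma(1-\gamma)\beta_c&\gamma^2\alpha_c\end{pmatrix}.$$

The entries of the table of $Y_{ij}$ lie in $[\frac14,\frac34]$. Thus $\alpha_c\le3\beta_c$ and $\|p_c\|_1\le3(1-\gamma)^{k-2}\beta_c$. The corresponding table of $Q$ has rank at most one. Since $c$ includes the value of $w$, (2) and (3) give

$$\|P-Q\|_1\ge\frac{\gamma^2(1-\gamma)^k}3\sum_c|\alpha_c-\beta_c|\ge\frac{\gamma^2}{6n^5}.$$

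This contradicts the hypothesis, so $G$ is saturated.

*Case 2: all of $R$ precedes the large tree.* We show that $G$ then has too many parameters.

First, every variable $w$ of the large tree has a parent. Otherwise $w$ is independent of $R$ under $Q$. Apply (2) to the table with rows $R=\mathbf 0,\mathbf 1_{12}$ and columns $w=\pm1$. Its mass under $P$ is at most $2P(R=\mathbf 0)$. By (3),

$$\|P-Q\|_1\ge\frac{P(R=\mathbf 1_{12})}{8n^4}\ge\frac{\gamma^2}{8n^5},$$

which is again a contradiction.

Second, in every gate of the large tree, the last of its three variables has the other two as parents. Call the three variables $u,w,z$, with $u$ last, and suppose that $w$ is not a parent of $u$. Let $c$ assign values to the other predecessors of $u$, which include $z$.

The distribution $P$ is proportional to the distribution of the core times the gate factors of the large tree. Deleting the factor of our gate splits the other factors into groups on disjoint sets of variables, with $u,w,z$ in different groups. Therefore $P(u,w\mid c)$ is the gate factor, at the given value of $z$, times a function of $u$ and a function of $w$. Its cross-product ratio is that of the gate factor, which is $3^{\pm1}$ or $(3/4)^{\pm1}$.

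Each of $u,w$ occurs in at most two gates, counting the top gate of the small tree. Flipping either variable thus changes any probability by a factor of at most $9$. Every entry of $P(u,w\mid c)$ is consequently at least $1/(1+9+9+81)=1/100$, and its determinant is at least $10^{-4}/4$ in absolute value. Summing (2) over $c$ gives $\|P-Q\|_1\ge10^{-4}/4$, a contradiction.

Now count parameters. Two gates share at most one variable. A variable that is last in $t\in\{0,1,2\}$ gates of the large tree has at least $\max\{1,2t\}$ parents, and hence at least $2+2t$ parameters. There are $2B-1$ variables and $B-1$ gates, so

$$|G|\ge6B-4+n'\ge|H|+B-45\cdot2^k>|H|+0.08n.$$

Case 2 is therefore impossible. ∎

Taking $Q=P^\circ$ gives a statement about representation alone.

**Corollary 3.3:** *The strictly positive distribution $P^\circ$ has a network of in-degree two, but every minimal network for it has a variable with more than $\log_2n-15$ parents.*

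This is best possible up to the additive constant. A network of in-degree two has at most $4n$ parameters, so no minimal network for the same distribution has in-degree above $\log_2n+2$.

### 3.3 The Noisy Case

We need to control the scores of all structures at once. The first step concerns a single row.

**Lemma 3.4:** *Let $\hat\theta$ be the empirical distribution of $r$ independent draws from a distribution $\theta$ on two values. Put $V=rD(\hat\theta\|\theta)$, with $V=0$ if $r=0$. For $0<\eta\le1$,*

$$\mathbb E\,e^{(1-\eta)V}\le24/\sqrt\eta.$$

**Proof:** We may assume that $r\ge1$ and that the success probability $p$ lies in $(0,1)$. Let $V_j$ be the value of $V$ when there are $j$ successes. The probability of $j$ successes is $b_je^{-V_j}$, where

$$b_j=\binom rj(j/r)^j(1-j/r)^{r-j}.$$

We must therefore bound $\sum_jb_je^{-\eta V_j}$.

For $1\le j\le r/2$, Stirling's bounds give $b_j\le\sqrt{r/(2\pi j(r-j))}\le(j+1)^{-1/2}$, and $b_0=1$. By (1), $V_j\ge(\sqrt j-\sqrt{rp})^2$. For each integer $t\ge0$, the indices $j\le r/2$ with $t\le\sqrt j<t+1$ have total weight $\sum b_j\le(2t+1)/\sqrt{t^2+1}<3$. Hence

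$$\sum_{j\le r/2}b_je^{-\eta V_j}\le3\sum_{t\ge0}\ \max_{t\le y\le t+1}e^{-\eta(y-\sqrt{rp})^2}\le3\big(\sqrt{\pi/\eta}+2\big)\le12/\sqrt\eta.$$

Here the sum of the maxima is bounded by the integral of the function plus its total variation. The range $j\ge r/2$ is symmetric. ∎

Let $P_G$ be the network with structure $G$ whose rows $\theta$ are the conditional distributions under $P$. Rows of probability zero are filled arbitrarily. We write

$$LL(G)-LL(P)=W(G)+V(G),$$

where

$$W(G)=LL(P_G)-LL(P),\qquad V(G)=\sum_{\text{rows}}N_{\text{row}}\,D(\hat\theta_{\text{row}}\|\theta_{\text{row}}).$$

Here $N_{\text{row}}$ is the number of records that match the row's parent assignment.

For union bounds we use the weights $\ell(G)=\sum_i(1+|\Pi_i|\ln n)$. Since $(1+1/n)^{n}\le e$, we have $\sum_Ge^{-\ell(G)}\le1$. Also, $\ell(G)\le(1+\ln n)|G|$.

**Lemma 3.5:** *Let $P$ be any distribution, not necessarily positive, that factorizes according to a structure $H$. Let $L\ge1$ and $\psi\ge\max\{1,\frac12\ln n\}$, and put $\mu=6+\frac12\ln(L+\ln n)$. With probability at least $1-3e^{-L}$, every $G$ that scores at least as well as $H$ satisfies the following.*

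*(a)* $\psi(|G|-|H|)\le\mu|G|+\ell(G)+L$.

*(b)* $V(G)+Nh^2(P,P_G)\le C_1\big(\psi|G|+\psi|H|+nL\big)$.

*(c) If $\psi\ge\frac32\mu$, then $|G|\le40|H|+4L/\psi$.*

**Proof:** We prove three estimates. Each holds for all $G$ simultaneously, except with probability $e^{-L}$.

First, let $V_{i,S}$ be the contribution to $V$ of variable $i$ with parent set $S$. Given the sample columns of $S$, the row counts are independent binomials. Lemma 3.4 with $\eta=\frac12$ gives $\mathbb E e^{V_{i,S}/2}\le\exp(4\cdot2^{|S|})$. By Markov's inequality and a union bound over $i$ and $S$,

$$V_{i,S}/2\le4\cdot2^{|S|}+(1+|S|\ln n)+L+\ln n$$

for all $i,S$, except with probability $e^{-L}$. Summing over $i$ and setting $\Lambda=12(L+\ln n)$, we get

$$V(G)\le8|G|+2\ell(G)+2n(L+\ln n)\le\Lambda|G|.\tag{4}$$

Second, take $\eta=1/\Lambda$. A change of measure gives

$$\mathbb E_P\,e^{W(G)+(1-\eta)V(G)}\le\mathbb E_{P_G}\,e^{(1-\eta)V(G)}\le(24\sqrt\Lambda)^{|G|}.$$

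For the last inequality, generate the columns under $P_G$ in topological order and apply Lemma 3.4 conditionally to each row. Markov's inequality with the weights $\ell(G)$ now gives

$$W(G)+(1-\eta)V(G)\le|G|\ln(24\sqrt\Lambda)+\ell(G)+L.\tag{5}$$

Third, $\mathbb E_Pe^{W(G)/2}=(1-\frac12h^2(P,P_G))^N$. The same argument gives

$$W(G)\le-Nh^2(P,P_G)+2\ell(G)+2L.\tag{6}$$

Assume (4)–(6), and let $G$ score at least as well as $H$. Since $LL(H)\ge LL(P)$,

$$\psi(|G|-|H|)\le W(G)+V(G).\tag{7}$$

By (4), $\eta V(G)\le|G|$. Also $1+\ln(24\sqrt\Lambda)\le\mu$. Thus (5) and (7) imply (a). Part (b) follows from (4), (6) and (7), because $\ell(G)\le3\psi|G|$ and $n\ln n\le2\psi|G|$.

For (c), note that $j\le4+2^j/32$ for every integer $j\ge0$. Hence $\ell(G)\le\psi(9n+|G|/16)$. Substituting this in (a) gives

$$\big(1-\tfrac23-\tfrac1{16}\big)|G|\le|H|+9n+L/\psi.$$

Since $n\le|H|$, (c) follows. ∎

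We now return to the target of Section 3.2.

**Proposition 3.6:** *There is an absolute constant $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, let $n$ be large, and suppose that*

$$N\ge\gamma^{17}n^s,\qquad\tfrac12\ln N\le\psi\le\sqrt N.$$

*Under $P^\circ$, every structure of maximal score is saturated, except with probability at most $3e^{-n\ln n}$.*

**Proof:** We choose $\gamma_0$ so that $s$ exceeds a large absolute constant, and in particular $s\ge400$. For large $n$ we have $N\ge n^{s/2}$. Hence

$$\psi\ge\tfrac s4\ln n,\qquad N/\psi\ge n^{s/4}\ge n^{15}\gamma^{-4}.$$

Apply Lemma 3.5 to the structure $H$ of Lemma 3.1, with $L=n\psi/100\ge n\ln n$. We have $\mu\le6+\frac12\ln(n\psi)$. Thus $\mu+1+\ln n\le\psi/100$ once $s$ is large enough. Part (a) gives

$$|\hat G|-|H|\le(|\hat G|+n)/100.$$

As $|H|\le3n$, it follows that $|\hat G|\le|H|+n/20$. Part (b) and (1) then give

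$$\|P^\circ-P^\circ_{\hat G}\|_1^2=O(n^2\psi/N)=O(\gamma^4n^{-13}).$$

Proposition 3.2 applies for large $n$. ∎

The network $G^\circ$ is not minimal for $P^\circ$, so one more step is needed to obtain a target in $\mathcal B(n,\gamma)$. We use two published facts.

- For Lebesgue-almost every choice of tables on a graph, the graph is a *perfect map*: the distribution has exactly the conditional independencies that the graph implies [Meek 1995].
- A perfect map has the fewest parameters among all networks for the distribution [Chickering 2002].

Tables on $G^\circ$ that define members of $\mathcal B(n,\gamma)$ are therefore dense in $[\gamma,1-\gamma]^{|G^\circ|}$. For fixed $N$, the law of the sample is continuous in the tables. So some member of $\mathcal B(n,\gamma)$ gives every event a probability as close as we wish to its probability under $P^\circ$. We refer to this step as *perturbing* $P^\circ$.

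**Theorem 3.7:** *Let $\gamma\le\gamma_0$ and let $n$ be large. There are a target $P\in\mathcal B(n,\gamma)$ and a sample size $N\ge\gamma^{17}n^s$ such that, for every weight with $\frac12\ln N\le\psi\le\sqrt N$,*

$$\Pr\big(D(P\|\hat Q)=\infty\big)\ge1-O(1/\ln n).$$

*The implied constant is absolute. In particular, for $\gamma=1/n$ and $\delta\le\frac12$, the sample complexity with the standard weight is at least $n^{\log_2n-17}$.*

**Proof:** Take $N$ as in Lemma 2.1(b). Then $N\ge\gamma^{3-k}\ge\gamma^{17}n^s$. By that lemma and Proposition 3.6, with probability $1-O(1/\ln n)$ every structure of maximal score has a one-sided row. Now perturb $P^\circ$. ∎

### 3.4 Behavior at High Confidence

For very small $\delta$, no construction is needed. Let $P_\gamma\in\mathcal B(n,\gamma)$ be the distribution of $n$ independent coins of bias $\gamma$. Any $\gamma\le\frac12$ is allowed here.

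**Theorem 3.8:** *Let $2\le k\le n$, $N\ge8$, and $\psi\ge\frac12\ln N$. If $N\gamma^k\ge C_2\psi(n+2^k)$, then*

$$\Pr\big(D(P_\gamma\|\hat Q)=\infty\big)\ge\tfrac12e^{-2N\gamma^k}.$$

**Proof:** Let $R$ consist of the first $k$ coins. Given $\mathcal A$, the records are independent draws from

$$P'=P_\gamma(\,\cdot\mid R\ne(1,\dots,1)).$$

This distribution has a network $H$ with $|H|\le n+2^k$.

We claim that $h^2(P',Q)\ge\gamma^k/12$ whenever $Q$ factorizes according to an unsaturated structure. Fix a topological order of that structure. The last component $R_i$ of $R$ lacks some other component $R_j$ as a parent. Let $c$ range over the assignments to the remaining predecessors of $R_i$ that set the other $k-2$ components of $R$ to one. The probabilities $P'(R_i,R_j,c)$ form the table

$$p=\pi_c\begin{pmatrix}(1-\gamma)^2&\gamma(1-\gamma)\\\gamma(1-\gamma)&0\end{pmatrix},\qquad\text{where }\sum_c\pi_c\ge\gamma^{k-2}.$$

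The corresponding table $q$ of $Q$ has rank at most one.

If $q/p\notin[\frac12,2]$ at one of the three positive entries of $p$, that entry contributes at least $(1-2^{-1/2})^2\pi_c\gamma^2\ge\pi_c\gamma^2/12$ to $h^2$. Otherwise the fourth entry contributes

$$q_{11}=q_{01}q_{10}/q_{00}\ge\pi_c\gamma^2/8.$$

Summing over $c$ proves the claim.

Now apply Lemma 3.5 to $P'$ with $L=3$. Since $N\ge C_2n$, all its conditions on $\psi$ hold if $C_2$ is large. By parts (b) and (c), with conditional probability above $\frac34$,

$$Nh^2(P',P'_{\hat G})=O\big(\psi(n+2^k)\big).$$

The implied constant does not depend on $C_2$. For large $C_2$, the claim thus forces $\hat G$ to be saturated.

Lemma 2.1(a) gives $\Pr(\mathcal E\mid\mathcal A)\ge\frac34$. So, given $\mathcal A$, the structure $\hat G$ has a one-sided row with probability at least $\frac12$. Multiply by $\Pr(\mathcal A)$. ∎

### 3.5 A Matching Upper Bound

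The upper bound holds for targets of any in-degree.

**Theorem 3.9:** *Let $P$ have a network with $g$ parameters and entries in $[\gamma,1-\gamma]$. Let $L=\ln\frac1\delta\ge1$ and $\psi\ge\frac12\ln N$. Put*

$$M=\min\{g+L/\psi,\ 2^n\},\qquad\kappa=sn\ln M.$$

*Then $\Pr(D(P\|\hat Q)>\epsilon)<\delta$, provided that*

$$N\ge\gamma^{-C_3}(L+\ln n\ln M)\,M^s\tag{8}$$

*and*

$$N\ge C_3\,\kappa\,(\psi g+nL)/\epsilon.\tag{9}$$

*If the variables are independent under $P$, we may take $\kappa=1$.*

**Proof:** Apply Lemma 3.5 to the given network, with $L+2$ in place of $L$. Put $x=L+2+\ln n$, so that $\mu=6+\frac12\ln x$. By (8), $N\ge KxM$, where $K$ can be made as large as we wish by increasing $C_3$. Since $M\ge n$, we have $\psi\ge\frac12\ln(Kn)$, and the lemma applies.

We first show that $|\hat G|\le40M$. This is immediate if $M=2^n$. Otherwise it follows from part (c), once we check that $\psi\ge\frac32\mu$.

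- If $\psi\ge\sqrt x$, then $\mu\le6+\ln\psi\le\frac23\psi$, because $\psi$ is large.
- If $\psi<\sqrt x$, then $M\ge(n+L)/\psi\ge\sqrt x/3$. Hence $\psi\ge\frac12\ln(Kx^{3/2}/3)\ge\frac32\mu$.

Part (b) now gives

$$V(\hat G)+Nh^2(P,P_{\hat G})=O(\psi g+nL).\tag{10}$$

Moreover, a variable and its parents in $\hat G$ number at most $f=\lfloor\log_2(40M)\rfloor+1$.

Given any values of earlier variables in the target's topological order, each value of a variable has probability at least $\gamma$. So every assignment to at most $f$ variables has probability at least $\gamma^f\ge\gamma^7M^{-s}$. There are at most $(2n+1)^f$ such assignments. By Chernoff's bound and (8), all their empirical frequencies have relative error at most $\frac12$, except with probability

$$2(2n+1)^fe^{-N\gamma^f/12}\le e^{-L-2}.$$

The total probability excluded is at most $4e^{-L-2}<\delta$. Outside these events, consider the identity

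$$D(P\|\hat Q)=D(P\|P_{\hat G})+\sum_{\text{rows}}P(\text{row})\,D(\theta_{\text{row}}\|\hat\theta_{\text{row}}).$$

In each row, $\theta\le3\hat\theta$ entrywise and $P(\text{row})\le2N_{\text{row}}/N$. By (1) and the symmetry of $h^2$,

$$D(\theta\|\hat\theta)\le(2+\ln3)\,D(\hat\theta\|\theta).$$

The sum over rows is therefore at most $7V(\hat G)/N$.

Every entry of $P_{\hat G}$ is at least $\gamma^f$, so $P/P_{\hat G}\le\gamma^{-nf}$. By (1), $D(P\|P_{\hat G})=O(\kappa)\,h^2(P,P_{\hat G})$. For independent variables this term vanishes, since $P_{\hat G}=P$. The theorem follows from (9) and (10). ∎

We can now compare the two sides, beginning with the coins.

**Corollary 3.10:** *Fix $\gamma\le\frac12$ and $\epsilon$, and use the standard weight. If $L\ge3$ and $L/\ln L\ge C_4sn$, the sample complexity for the single target $P_\gamma$ is*

$$\Theta\big(L\cdot\min\{L/\ln L,\ 2^n\}^s\big).$$

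*The implied constants depend only on $\gamma$ and $\epsilon$.*

**Proof:** For the lower bound, let $k\le n$ be the largest integer with $2^k\le2L/(C_4s\ln L)$. Then $k\ge2$. Take $N=\lfloor L\gamma^{-k}/4\rfloor$. We have $L/5\le N\gamma^k\le L/4$ and $\psi\le s\ln L$, so

$$\psi(n+2^k)\le3L/C_4.$$

For large $C_4$, Theorem 3.8 gives a failure probability of at least $\frac12e^{-L/2}>\delta$. This $N$ has the required order.

For the upper bound, put $M_0=\min\{n+L/\ln L,\ 2^n\}$, and let $N\ge KLM_0^s$ with $K=K(\gamma,\epsilon)$ large. Then $\psi\ge\frac12\ln L$, so $M\le4M_0$ whenever $g\le4n$. Since $L\ge\ln^2n$, we also have $\ln n\ln M=O(L)$. This proves (8).

In (9) we have $g=n$ and $\kappa=1$. The condition holds because $N\ge KLn$ and $N/\psi\ge\sqrt N\ge\sqrt K\,n$. ∎

For fair coins, the sample complexity is thus $\Theta(L^2/\ln L)$ from $L$ of order $n\ln n$ up to $L=2^n$. For fixed $n$ and sufficiently small $\delta$, the corollary gives $\Theta(L/m)$, where $m=\gamma^n$. Linear dependence on $L$ therefore holds in the limit, but with a coefficient exponential in $n$.

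**Theorem 3.11:** *Fix $\gamma\le\gamma_0$ and $\epsilon$, and use the standard weight. For large $n$ and all $L\ge\ln^2n$, the sample complexity for $\mathcal B(n,\gamma)$ is*

$$\Theta\big(L\cdot\min\{n+L/\ln L,\ 2^n\}^s\big).$$

*For $\ln2\le L\le\ln^2n$, it lies between $\Omega(n^s)$ and $O(n^s\ln^2n)$. The implied constants depend only on $\gamma$ and $\epsilon$.*

**Proof:** Let $L\ge\ln^2n$, and keep the notation $M_0$.

For the upper bound, let $N\ge KLM_0^s$. Here $g\le4n$, so (8) holds as in the preceding proof. Both $\kappa g$ and $\kappa n$ are $O(M_0^3)$. Since $s\ge6$, we have $N\ge KLM_0^3$ and $N/\psi\ge\sqrt N\ge\sqrt K\,M_0^3$. These give (9) for large $K$.

If $L/\ln L\ge C_4sn$, the lower bound follows from Corollary 3.10. Otherwise $M_0=O(n)$ and $L=O(n\ln n)$. Take the target $P^\circ$ and its value of $k$, and put

$$L_1=\min\{L,\ n\ln n\},\qquad N=\lfloor L_1\gamma^{-k}/4\rfloor.$$

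Then $N\ge\gamma^{17}n^s$ and $N=\Omega(LM_0^s)$. By Lemma 2.1(a) and Proposition 3.6, every structure of maximal score has a one-sided row with probability at least

$$e^{-L_1/2}\big(1-ke^{-L_1/5}\big)-3e^{-n\ln n}>e^{-L_1}\ge\delta.$$

The strict inequality survives perturbing $P^\circ$.

The statement for $L\le\ln^2n$ follows from Theorem 3.7 and monotonicity in $\delta$. ∎

## 4 Restricted Search and Heavier Penalties

The analysis also shows how two simple changes affect the sample complexity.

**Restricting the search.** Suppose that the target lies in $\mathcal B(n,\gamma)$ and that we maximize the same score over graphs of in-degree at most two. The winner scores at least as well as the target's network, so Lemma 3.5 still applies. Now $|\hat G|\le4n$ automatically, and we may take $f=3$ in the proof of Theorem 3.9. With the standard weight, it suffices that

$$N\ge C_5\gamma^{-3}(L+\ln n)\qquad\text{and}\qquad N\ge C_5\,sn^2(\psi+L)/\epsilon.$$

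For $\gamma=1/n$ and fixed $\epsilon$ and $\delta\le\frac12$, the restricted search needs $O(n^3\ln n)$ samples. The unrestricted search needs $n^{\log_2n-O(1)}$. The whole gap comes from allowing the procedure to find structures with better scores.

**Increasing the penalty.** In the ideal-sample analysis of Friedman and Yakhini, a larger weight slows convergence. At high confidence it can have the opposite effect. Consider fair coins, fixed $\epsilon$, large $n$, and $n^2\le L\le2^n$. The standard weight needs $\Theta(L^2/\ln L)$ samples.

Now take $\psi=N^{1/3}$. For $N\ge KL^{3/2}$ we have $M\le2\sqrt L$, and (8) and (9) hold if $K$ is large. So $O(L^{3/2})$ samples suffice. The heavier penalty prevents the procedure from building tables to record accidental gaps.

## 5 Discussion

Theorem 3.9 removes the exponential dependence on $n$ from the bound of Friedman and Yakhini [1996], for binary targets with polynomially many parameters and fixed $\gamma$. For a fixed positive target and the standard weight, it gives $O((L+\ln\frac1\epsilon)/\epsilon)$. Theorem 3.11 shows that its dependence on $n$ and $L$ is optimal for fixed $\epsilon$ and small $\gamma$, once $L\ge\ln^2n$. In particular, no analysis of this procedure can give a bound polynomial in $n$ and $1/\gamma$. Nor can one give $\mathrm{poly}(n)\cdot L^{c}$ with $c<2$, even for fair coins.

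The polynomial bounds that we know of concern other procedures. Höffgen [1993] restricts the in-degree of the candidates and tilts the frequencies toward the uniform distribution. Dasgupta [1997] fixes the structure. Abbeel, Koller, and Ng [2006] learn factor graphs of bounded degree. Canonne et al. [2017] and Bhattacharyya et al. [2025] give total variation guarantees under a bound on the in-degree or on the number of parameters.

Two papers come closer to our question. Brenner and Sontag [2013] point out the contrast between Höffgen's polynomial bound for restricted search and the exponential bound for unrestricted search. Our results show that a superpolynomial part of this contrast is real when $\gamma=1/n$. Zuk, Margel, and Domany [2006] use the same parameter $\gamma$ and bound the probability that MDL prefers a particular wrong structure as $N\to\infty$. They leave the simultaneous treatment of all candidates in large networks open. Their lower bounds concern the structure, whereas ours concern the learned distribution.

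Several ingredients have precedents. It is familiar that MDL parent sets have size $O(\log N)$ [Bouckaert 1994], and that reversing arcs adds parents [Shachter 1986]. Chickering, Heckerman, and Meek [2004] use gadgets to control edge directions in networks with few parameters, in order to prove computational hardness. Estimate (6) is the argument of Barron and Cover [1991]. Lemma 3.4 is a variant of known moment bounds for empirical relative entropy; see [Agrawal 2020]. It is also well known that unsmoothed frequencies can have infinite entropy distance. Mourtada [2025] discusses this and gives sharp bounds for smoothed estimates of a single distribution. Our contribution is to show that structure selection creates rare rows that the target's network does not have, and to determine their cost.

The results have limits. The sample lower bounds apply to the procedure as Friedman and Yakhini defined it, with maximum-likelihood tables, and not to all learners. They show that a change to the procedure, such as the tilting those authors considered, is necessary for a bound polynomial in $n$ and $1/\gamma$. Corollary 3.3 and Proposition 3.6 concern only the structure, so they remain true however the tables are filled afterward.

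The constant $\gamma_0$ is very small, and we have not optimized it. The target in Theorem 3.7 has logarithmic out-degree and lies very close to a distribution with additional independencies. We do not know whether the same lower bound holds for bounded total degree, or for constant penalty weights. We also do not claim that the coefficient of $1/\epsilon$ in (9) is optimal.
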